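\documentclass[aps,onecolumn,floatfix]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\Lim}{\operatorname{Lim}}
\newcommand{\prf}{\noindent\emph{Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}
\begin{document}

\title{The Parisi order parameter of the Sherrington-Kirkpatrick model
as a quasi-average of real spin replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study a fixed number of real replicas of one sample of the
Sherrington-Kirkpatrick model in its spin-glass phase, at positive
temperature. The replicas feel random fields of order $\epsilon$ and a
mutual interaction of order $\epsilon^2$, and $\epsilon\to0$ after the
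thermodynamic limit. We prove that the leading response of the free energy
is the maximum of an explicit functional over ultrametric matrices, and we
determine the overlap susceptibilities. In particular, two replicas in
opposite fields of strength $\epsilon$, coupled with strength
$\xi\epsilon^2$, have the self-averaging overlap $q(\xi)$, where $q$ is the
Parisi function and $0<\xi\le1$. Any finite hierarchy of such values is
selected by suitable fields and pair couplings. The proof uses the Parisi
formula and Lopatto's recent theorem that the Parisi measure is supported on
an interval.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:Intro}

The Parisi solution \cite{Parisi} of the Sherrington-Kirkpatrick (SK) model
is exact \cite{Guerra,Talagrand}. Its order parameter is a function
$q(\xi)$, $0<\xi\le1$. In an ordinary phase transition the order parameter is
a quasi-average: one applies a symmetry-breaking field, takes the
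thermodynamic limit, and removes the field. The usual interpretation of $q$
is of another kind. It is the quantile function of the overlap distribution
averaged over the spin couplings, while the distribution in a single sample
fluctuates however large the sample is \cite{MPSTV}. It is natural to ask
whether there are symmetry-breaking fields that produce $q(\xi)$ in one
sample, and what the variable $\xi$ then means.

Jani\v{s} \cite{Janis} raised the question of the single-sample origin of
the Parisi parameters within the approach of Thouless, Anderson, and Palmer
(TAP) \cite{TAP}. He took $\nu$ real replicas of a sample and joined them by
infinitesimal couplings $\mu^{ab}$. He proposed that the order parameters of
replica-symmetry breaking are the overlap susceptibilities
\begin{equation}\label{eq:chiN}
\chi_N^{ab}=\frac1N\sum_i\left[\langle S_i^aS_i^b\rangle
-\langle S_i^a\rangle\langle S_i^b\rangle\right]
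\end{equation}
that survive when the couplings are removed. In that construction the
ultrametric form of $\chi^{ab}$ is an ansatz, and the multiplicities of its
entries are continued to values below one.

Here we solve the problem of infinitesimally coupled replicas for every
integer $\nu$, without an ansatz. Generic pair couplings alone turn out to
select only the two extreme overlaps. The hierarchy appears when the couplings
compete with magnetic fields that pull the replicas apart, the couplings
being of the order of the \emph{square} of the fields. In the simplest case
we add to the Gibbs exponent of two replicas the term
\begin{equation}\label{eq:two}
\epsilon\sum_i\eta_i(S_i^1-S_i^2)+\xi\epsilon^2\sum_iS_i^1S_i^2\ ,
\end{equation}
with independent random signs $\eta_i$. Throughout the spin-glass phase their
overlap tends to $q(\xi)$, for almost every sample, when $N\to\infty$ and
then $\epsilon\to0$. Parisi's variable thus labels the curve along which two
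symmetry-breaking fields are switched off. Theorem~\ref{th:main} gives the
response for any fixed number of replicas, any covariance of the fields, and
any continuous interaction between the overlaps.

Several earlier results are close to ours. The selection of the extreme
overlaps by a weak coupling of two replicas is an old idea \cite{Blandin}.
Franz, Parisi, and Virasoro treated replicas with constrained overlaps by the
replica trick \cite{FPV1} and predicted an extensive cost for violations of
ultrametricity \cite{FPV2}. The rescaling of Parisi's variable by the number
of replicas that move together, which appears in our Eq.~\eqref{eq:chi}, is
familiar from such solutions and from Talagrand's two-replica bound
\cite{Talagrand,Chen}. There it is a trial choice; we have to show that the
coupled system has no other. The cost of an overlap between slightly different
systems was studied with replicas in the theory of chaos \cite{Chaos}.
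Moments of the overlap distribution were related to responses to multi-spin
perturbations in Ref.~\cite{FMPP}.

On the rigorous side, Panchenko proved ultrametricity of typical overlaps
under the Ghirlanda-Guerra identities \cite{Book} and extended the theory to
vector spins \cite{Vector}. Chen, Panchenko, and Subag used real replicas to
construct a generalized TAP free energy \cite{CPS}. Aronow and Lopatto
studied the overlap structure of even mixed models and obtained temperature
chaos for the SK model \cite{AL}. Information on typical independent replicas
does not suffice for our problem, because an extensive coupling, however
weak, can select exponentially rare configurations. Panchenko and Talagrand
\cite{PT} showed that in the spherical SK model non-ultrametric overlaps can
indeed be imposed at no extensive cost. They also pointed out how difficult
it is to choose useful parameters in interpolation bounds for several
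replicas.

Section~\ref{sec:Parisi} collects the properties of the Parisi solution that
we use. In Sec.~\ref{sec:Fields} we state the response theorem and derive the
quasi-averages from it. The theorem is proved in Sec.~\ref{sec:States}, and
Sec.~\ref{sec:Summary} discusses its meaning and its limits. Two auxiliary
estimates are proved in the appendices.

\section{Parisi solution and its marginal stability}\label{sec:Parisi}

For $S\in\{\pm1\}^N$, $0<\beta<\infty$, and $h\ge0$ let
\begin{equation}
H_N(S)=H_N^J(S)+h\sum_iS_i\ ,\qquad
H_N^J(S)=\frac{\beta}{\sqrt{2N}}\sum_{i,j}J_{ij}S_iS_j\ ,
\end{equation}
with independent standard Gaussian $J_{ij}$. The Gibbs weight is $e^{H_N}$.
By free energy we mean $N^{-1}$ times the logarithm of a partition sum. The
letter $L$ denotes constants that may change from line to line.

The limiting free energy is \cite{Guerra,Talagrand}
\begin{equation}\label{eq:Parisi}
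P=\Phi(0,h)-\frac{\beta^2}2\int_0^1t\,x(t)\,dt\ ,\qquad
\partial_t\Phi=-\frac{\beta^2}2\left(\Phi_{yy}+x(t)\Phi_y^2\right),\qquad
\Phi(1,y)=\ln2\cosh y\ .
\end{equation}
Here $x$ is the distribution function of the Parisi measure, the unique
minimizer of this expression \cite{AC}. The Parisi function is
$q(\xi)=\inf\{t:x(t)\ge\xi\}$. \emph{We assume throughout that the Parisi
measure is not a point mass.} This is the spin-glass phase: $\beta>1$ if
$h=0$, and the region strictly below the de Almeida-Thouless line if $h>0$
\cite{Toninelli,LopAT}.

We put $x(t)=1$ and $\Phi(t,y)=\ln2\cosh y+\beta^2(1-t)/2$ for $t>1$. With a
standard Brownian motion $W$ we define the local field, magnetization, and
susceptibility by
\begin{equation}\label{eq:SDE}
dX_t=\beta^2x(t)M_t\,dt+\beta\,dW_t\ ,\quad X_0=h\ ,\qquad
M_t=\Phi_y(t,X_t)\ ,\quad C_t=\Phi_{yy}(t,X_t)\ .
\end{equation}
Let $\theta(t)=\E M_t^2$ and $\gamma(t)=\beta^2\E C_t^2$. It\^o's formula
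gives $dM_t=\beta C_t\,dW_t$, $\theta'=\gamma$, and
\begin{equation}\label{eq:Ito}
\gamma'=\beta^4\,\E\left[\Phi_{yyy}^2-2xC_t^3\right],\qquad
\Phi(0,h)=\E\ln2\cosh X_1-\frac{\beta^2}2\int_0^1x\theta\,dt\ .
\end{equation}

We take the following facts from the literature.
\begin{itemize}
\item[(P1)] The support of the Parisi measure is an interval $[q_-,q_+]$ with
$q_-<q_+<1$, and $q_-=0$ if and only if $h=0$. This is Theorem~1.1 of each of
Lopatto's preprints \cite{Lop0,Loph}.
\item[(P2)] The function $\Phi$ is even and smooth in $y$, with bounded
$y$-derivatives. These derivatives and $\Phi$ itself depend continuously on
$x\in L^1$. Moreover $|\Phi_y|\le1$, $\Phi_{yy}\le1$, and
$L^{-1}\le\Phi_{yy}\cosh^2y\le L$. See Ref.~\cite{AC} and Lemma~3.1 of
Ref.~\cite{Loph}.
\item[(P3)] On the support, $\theta(t)=t$ \cite{AC,Chen,JT}.
\end{itemize}
By (P1) and (P3) the solution is marginally stable, $\gamma=1$ on
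$[q_-,q_+]$. Appendix~\ref{app:gamma} shows that it is strictly stable
elsewhere.

\begin{lemma}\label{le:gamma}
We have $\gamma<1$ outside $[q_-,q_+]$. The function $\gamma$ decreases on
$[q_+,\infty)$, and $\theta(t)\to1$ as $t\to\infty$.
\end{lemma}

\section{Real replicas and symmetry-breaking fields}\label{sec:Fields}

\subsection{Response of the replicated system}

Fix $\nu\ge1$. Take replicas $S^1,\dots,S^\nu$ with the same couplings
$J_{ij}$, and let $R^{ab}=N^{-1}\sum_iS_i^aS_i^b$. Let
$\eta_i\in\mathbb R^\nu$ be independent identically distributed centered
vectors, independent of $J$, either Gaussian or bounded. Denote their
covariance matrix by $\Gamma$. For a continuous function $U$ we consider the
Gibbs exponent
\begin{equation}\label{eq:H}
\sum_aH_N(S^a)+\epsilon\sum_{i,a}\eta_i^aS_i^a+NU(R)\ .
\end{equation}
Its free energy converges almost surely and in mean to a number
$f(U,\epsilon)$; see Sec.~\ref{sec:limit}. We are interested in
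$U=\epsilon^2V$. Pair couplings correspond to
$V(R)=\sum_{a<b}\mu^{ab}R^{ab}$. We write $\Lim Y=y$ for a quasi-average: for
every $\delta>0$ and all sufficiently small $\epsilon>0$,
$\limsup_{N\to\infty}|Y-y|\le\delta$ almost surely.

Let $\cU_\nu$ be the set of symmetric $\nu\times\nu$ matrices with unit
diagonal, off-diagonal entries in $[q_-,q_+]$, and
$Q^{ab}\ge\min(Q^{ac},Q^{cb})$ for all $a,b,c$. If $h=0$ we include also the
matrices $e_ae_bQ^{ab}$, $e_a=\pm1$, obtained by reversing replicas. For
$Q\in\cU_\nu$ and $0\le t<1$ the relation $|Q^{ab}|>t$ divides the replicas
into clusters. Let $n_a(t)$ be the size of the cluster of $a$, and define
\begin{equation}\label{eq:chi}
\chi^{ab}(Q)=\operatorname{sgn}(Q^{ab})\int_0^{|Q^{ab}|}
\frac{x(t)}{n_a(t)}\,dt\ ,\qquad
\Omega(Q)=V(Q)+\frac12\sum_{a,b}\Gamma^{ab}\chi^{ab}(Q)\ .
\end{equation}
The matrix $\chi(Q)$ is symmetric. It is a Lipschitz function on the compact
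set $\cU_\nu$, since changing the entries by $\varrho$ alters the clusters
only on a set of levels of measure at most $\nu^2\varrho$.

\begin{theorem}\label{th:main}
Let $(\beta,h)$ lie in the spin-glass phase, let $V$ be continuous, and take
$U=\epsilon^2V$ in Eq.~\eqref{eq:H}.
\begin{itemize}
\item[(i)] The response of the free energy is
\begin{equation}\label{eq:main}
\lim_{\epsilon\to0}\frac{f(\epsilon^2V,\epsilon)-\nu P}{\epsilon^2}
=\max_{Q\in\cU_\nu}\Omega(Q)\ .
\end{equation}
\item[(ii)] Let $O$ be an open set containing all maximizers. For all
sufficiently small $\epsilon>0$, the Gibbs probability of $R\notin O$ almost
surely decays exponentially in $N$.
\item[(iii)] If the maximizer $Q$ is unique, then
\begin{equation}\label{eq:response}
\Lim\langle R^{ab}\rangle=Q^{ab}\ ,\qquad
\Lim\frac1{\epsilon N}\sum_i\langle S_i^a\rangle\eta_i^b
=\big(\chi(Q)\Gamma\big)^{ab}\ .
\end{equation}
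If in addition the fields are Gaussian and $\Gamma$ is invertible, then
$\Lim\E_\eta\chi_N^{ab}=\chi^{ab}(Q)$. Here $\E_\eta$ averages over the
infinitesimal fields only, with the sample $J$ fixed.
\end{itemize}
\end{theorem}

\subsection{Parisi parameters as quasi-averages}

\begin{corollary}\label{co:two}
In the spin-glass phase, for $0<\xi\le1$, two replicas perturbed by the
term~\eqref{eq:two} satisfy
\[
\Lim\big\langle|R^{12}-q(\xi)|\big\rangle=0\ .
\]
If $h=0$, two replicas in the same uniform field $\epsilon$, with the
repulsive coupling $-\xi\epsilon^2\sum_iS_i^1S_i^2$, satisfy
$\Lim\langle|R^{12}+q(\xi)|\rangle=0$.
\end{corollary}

\prf Put $r=Q^{12}$. Then $\Omega=\xi r+\chi^{11}-\chi^{12}$. For $r\ge0$
this equals
\[
\xi r+\int_r^1x(t)\,dt\ .
\]
By (P1) this function is strictly concave on $[q_-,q_+]$, and its maximum is
at $q(\xi)$. Negative $r$ occur only if $h=0$. They give
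$\Omega=\xi r+\int_0^1x\,dt$, which is less than the value at $r=0$. The first
claim follows from Theorem~\ref{th:main}(ii).

For the second claim substitute $S_i^1\to\eta_iS_i^1$,
$S_i^2\to-\eta_iS_i^2$, and $J_{ij}\to\eta_i\eta_jJ_{ij}$. This preserves the
law of $J$, reverses $R^{12}$, and turns one perturbation into the other.
Hence (i) holds for the uniform field with every $V$. The deduction of (ii)
from (i) in Sec.~\ref{sec:proof} then applies unchanged.\eop

For more replicas with pair couplings, Eq.~\eqref{eq:main} is a problem of
hierarchical clustering. Let $\mathcal D_t$ be the partition into clusters at
level $t$, together with the signs $e_a$. Then
$\Omega(Q)=\int_0^1g(\mathcal D_t,x(t))\,dt$, where
\begin{equation}\label{eq:g}
g(\mathcal D,\xi)=\sum_{D\in\mathcal D}\Big[\sum_{a<b\in D}e_ae_b\mu^{ab}
+\frac{\xi}{2|D|}\,\E\Big(\sum_{a\in D}e_a\eta^a\Big)^2\Big]\ .
\end{equation}
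When the signs are constant on clusters, this becomes
\begin{equation}\label{eq:g2}
g(\mathcal D,\xi)=\frac\xi2\tr\Gamma+\sum_{D\in\mathcal D}\sum_{a<b\in D}
\Big(\mu^{ab}-\frac{\xi\,d^{ab}}{|D|}\Big),\qquad
d^{ab}=\tfrac12\E(\eta^a-\eta^b)^2\ .
\end{equation}
Without fields, $g$ does not depend on $\xi$. For Lebesgue-almost every
matrix $\mu$ a single partition is then optimal at all levels between $q_-$
and $q_+$, so that $|Q^{ab}|\in\{q_-,q_+\}$ for $a\ne b$. With fields, every
hierarchy can be selected.

\begin{corollary}\label{co:tree}
Consider a rooted tree with leaves $1,\dots,\nu$. Let its branching points
carry labels in $(0,1]$ that strictly increase away from the root, and let
$\xi^{ab}$ be the label at which $a$ and $b$ separate. There are pair
couplings $\mu^{ab}>0$ and Gaussian fields, depending only on the labeled
tree, such that $\Lim\langle R^{ab}\rangle=q(\xi^{ab})$ for all $a\ne b$,
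everywhere in the spin-glass phase.
\end{corollary}

\prf We construct $\mu$ and $\Gamma$ with the following property. If
$\xi\in[0,1]$ is not a label, the unique maximizer of Eq.~\eqref{eq:g2} joins
$a$ and $b$ exactly when $\xi^{ab}>\xi$.

Let $\xi_0$ be the label of the root, and let $B_1,\dots,B_k$ be the sets of
leaves of its subtrees. By induction, choose couplings and mutually
independent fields for the subtrees. Add to all fields in $B_l$ one Gaussian
variable of variance $w$, independently for each $l$. Call a pair mixed if it
meets two sets $B_l$. For mixed pairs put $\mu^{ab}=w\xi_0/\nu+c$. Choose $c$,
independently of $w$, so that the one-cluster partition and $\{B_l\}$ tie at
$\xi=\xi_0$.

Apart from the term $\frac\xi2\tr\Gamma$, the coefficient of $w$ in
Eq.~\eqref{eq:g2} is $\sum_Dm(D)(\xi_0/\nu-\xi/|D|)$, where $m(D)$ counts the
mixed pairs in $D$. Suppose that a partition has several clusters and one of
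them contains a mixed pair. Its coefficient is negative for $\xi\ge\xi_0$, and
less than that of the one-cluster partition for $0\le\xi<\xi_0$. By compactness
such partitions are never optimal if $w$ is large. The difference between the
values of the one-cluster partition and of $\{B_l\}$ is affine and decreasing
in $\xi$, and vanishes at $\xi_0$. The best refinement of $\{B_l\}$ is known
by induction, and is $\{B_l\}$ itself for $\xi\le\xi_0$. This proves the
property.

Finally add to all fields a common Gaussian variable of variance $w'$. It adds
$\xi w'\nu/2$ to Eq.~\eqref{eq:g} if the signs are constant on clusters, and a
strictly smaller multiple of $\xi w'$ otherwise. Nonconstant signs are
therefore excluded for small $\xi$ by $\mu^{ab}>0$, and for the remaining
$\xi$ by a large $w'$. Since $x$ strictly increases on $[q_-,q_+]$, the
integrand $g(\mathcal D_t,x(t))$ has a unique maximizer at all but finitely
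many levels. These maximizers are nested and form the matrix $q(\xi^{ab})$.
\eop

\section{Equilibrium states of weakly coupled replicas}\label{sec:States}

The derivative of $f$ with respect to the field is determined by the overlaps
between two independent copies of the whole coupled system. We show that weak
coupling leaves only one possible law for these overlaps. We then integrate
the derivative.

\subsection{Thermodynamic limit and admissible overlaps}\label{sec:limit}

All free energies below, with or without restrictions on the overlaps,
concentrate exponentially in $N$. This follows from Gaussian concentration
and, for bounded fields, from the bounded-difference inequality. In
particular, the mean free energy of a finite union of sets is asymptotically
the largest of their mean free energies.

The limit $f(U,\epsilon)$ exists by the argument of Guerra and Toninelli
\cite{GT}. Divide the sites into blocks of size $N_0$ and confine the overlap
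matrix of each block to the same cube of side $\varrho$. The covariance of
$\sum_aH_N^J(S^a)$ is a convex function of the overlaps. Interpolation to
independent blocks thus bounds the lower limit of the mean free energy from
below by that of one confined block, up to an error that vanishes with
$\varrho$. Choose the best cube, let $N_0\to\infty$ along a sequence attaining
the upper limit, and let $\varrho\to0$.

Replacing bounded fields by Gaussian ones site by site changes $f$ by at most
$L\epsilon^3$, by Taylor's formula. It is therefore enough to prove
Eq.~\eqref{eq:main} for Gaussian fields, which we assume until that equation
is proved. Jensen's inequality gives the first of the bounds
\begin{equation}\label{eq:crude}
0\le f(U,\epsilon)-f(U,0)\le L\epsilon^2\ ,\qquad
|f(U,\epsilon)-f(U',\epsilon)|\le\|U-U'\|_\infty\ .
\end{equation}
Both hold for restricted sums as well. We also need the following tool, of the
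kind predicted in Ref.~\cite{FPV2}. It is proved in Appendix~\ref{app:UM}.

\begin{proposition}\label{pr:UM}
For every $\nu$ and every open set $O\supset\cU_\nu$,
\[
\limsup_{N\to\infty}\frac1N\,\E\ln\sum_{R\notin O}
\exp\sum_aH_N(S^a)<\nu P\ .
\]
\end{proposition}

\subsection{Cavity inequality}

For independent samples $\mathbf S_1,\mathbf S_2,\dots$ of the $\nu$-replica
system let $R_{ll'}^{ab}=N^{-1}S_l^a\cdot S_{l'}^b$. We use the word array for
a limit in law of the matrices $(R_{ll'})_{l,l'\ge1}$, averaged over all
disorder. We recall two standard tools \cite{Book,Vector}.

The first is the cavity functional of Aizenman, Sims, and Starr \cite{ASS},
\begin{equation}\label{eq:A}
\mathcal A=\E\ln\Big\langle\prod_a2\cosh\big(h+z(S^a)\big)\Big\rangle
-\E\ln\Big\langle\exp\sum_ay(S^a)\Big\rangle\ .
\end{equation}
Here $z$ and $y$ are centered Gaussian processes, independent of the Gibbs
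measure, with covariances $\beta^2r$ and $\beta^2r^2/2$ at overlap $r$. The
functional extends to a continuous function of the law of the array.

The second is the vector form of the Ghirlanda-Guerra identities,
\begin{equation}\label{eq:GG}
\E\,G\,\psi(R_{1,n+1})=\frac1n\,\E G\;\E\psi(R_{12})
+\frac1n\sum_{l=2}^n\E\,G\,\psi(R_{1l})\ .
\end{equation}
Here $G$ is any bounded function of the overlaps of the first $n$ samples. The
function $\psi(R)$ is any finite product of factors
$\sum_{a,b}v_av_b(R^{ab})^p$ with a common integer $p\ge1$ and arbitrary
vectors $v$. Suppose that $R_{ll}$ is deterministic and Eq.~\eqref{eq:GG}
holds. Panchenko's synchronization theorem \cite{Vector} states that
$R_{ll'}=\pi(\tr R_{ll'})$ for a Lipschitz nondecreasing path $\pi$ of
symmetric positive semidefinite matrices. The traces are then the limit in
law of the overlaps of Ruelle cascades, for any finitely supported
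approximations of the law of $\tr R_{12}$ \cite{Book}.

Write $\Lambda\cdot R=\sum_{a<b}\Lambda^{ab}R^{ab}$. For $U\in C^1$, call
$(U,\epsilon)$ regular if the convex function
$(\Lambda,\epsilon')\mapsto f(U+\Lambda\cdot R,\epsilon')$ is differentiable
at $(0,\epsilon)$. Let $Q$ be its gradient in $\Lambda$, completed to a
symmetric matrix with unit diagonal.

\begin{lemma}\label{le:array}
Let $(U,\epsilon)$ be regular and $\Delta=\|U\|_{C^1}+\epsilon\le1$. There is
an array with the following properties.
\begin{itemize}
\item[(a)] $R_{ll}=Q$ and
$\partial_\epsilon f=\epsilon\tr[\Gamma(Q-\E R_{12})]$.
\item[(b)] Equation~\eqref{eq:GG} holds.
\item[(c)] $\mathcal A\le\nu P+L\Delta$.
\item[(d)] For each $n$, the matrix $(R_{ll'})_{l,l'\le n}$ lies almost surely
within a distance of $\cU_{n\nu}$ that tends to zero with $\Delta$.
\end{itemize}
\end{lemma}

\prf Add the Gaussian perturbation of Ref.~\cite{Vector}. Its covariance is
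$N^{3/4}\sum_\psi c_\psi u_\psi^2\,\psi(R_{12})$, where $\psi$ runs over the
products with rational vectors, the $c_\psi>0$ decrease rapidly, and
$u_\psi\in[1,2]$. It changes all mean free energies by $o(1)$, uniformly in
$u$. So does the replacement of $\beta$ by $\beta\sqrt{N/(N+1)}$. We sample
from the Gibbs measure obtained after both changes.

Differentiability in $\Lambda$ and concentration of the free energy imply
$\E\langle|R_{11}-Q|\rangle\to0$, uniformly in $u$. Gaussian integration by
parts shows that the derivative of the mean free energy in $\epsilon$ is
$\epsilon\tr[\Gamma\,\E\langle R_{11}-R_{12}\rangle]$. Derivatives of convex
functions converge where the limit is differentiable. Thus every limiting
array satisfies (a). It satisfies (d) by Proposition~\ref{pr:UM} for $n\nu$
replicas, Eq.~\eqref{eq:crude}, and concentration.

The usual proof of the Ghirlanda-Guerra identities (Sec.~3.2 of
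Ref.~\cite{Book}) gives Eq.~\eqref{eq:GG} with an error that vanishes on
average over $u$. That proof uses constancy of the self-overlap only to
replace $\psi(R_{11})$ by a number. Here the replacement costs
$O(\E\langle|R_{11}-Q|\rangle)=o(1)$.

Now add one site. The term $NU(R)$ changes by at most $L\|U\|_{C^1}$, and the
field $\epsilon\eta$ at the new site contributes at most $L\epsilon$. For the
remaining terms the usual cavity computation (Sec.~3.5 of Ref.~\cite{Book})
applies. The increment of the mean logarithm of the partition sum is therefore
$\mathcal A+O(\Delta)+o(1)$. After averaging over $u$, the lower limit of
these increments is at most $f(U,\epsilon)\le\nu P+L\Delta$. Since
$\mathcal A$ is bounded, Markov's inequality provides a subsequence of sizes
and parameters $u$ along which this bound holds and the errors in
Eq.~\eqref{eq:GG} vanish. Any limit along it satisfies (b) and (c).\eop

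\subsection{Uniqueness of the overlap susceptibilities}

\begin{lemma}\label{le:rigid}
Suppose that an array satisfies $R_{ll}=Q$, Eq.~\eqref{eq:GG},
$\mathcal A\le\nu P$, and $(R_{ll'})_{l,l'\le2}\in\cU_{2\nu}$ almost surely.
Then
\begin{equation}\label{eq:rigid}
\mathbb P(R_{12}^{aa}\le t)=\frac{x(t)}{n_a(t)}\quad(0\le t<1)\ ,\qquad
Q-\E R_{12}=\chi(Q)\ .
\end{equation}
\end{lemma}

\prf If $h=0$, reversing replicas leaves the hypotheses unchanged. We may thus
assume $Q^{ab}\ge0$. By synchronization, $R_{12}$ is symmetric and positive
semidefinite. Put $t_a=R_{12}^{aa}$, so that $t_a\in[q_-,q_+]$. We first show
that
\begin{equation}\label{eq:cut}
R_{12}^{ab}=\min(Q^{ab},t_a)=\min(Q^{ab},t_b)\ .
\end{equation}
For $a\ne b$ the configurations $S_1^a,S_1^b,S_2^a$ have overlaps $Q^{ab}$,
$t_a$, and $R_{12}^{ab}$. Ultrametricity gives
$|R_{12}^{ab}|=\min(Q^{ab},t_a)$ unless $|R_{12}^{ab}|>t_a=Q^{ab}$. In that
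case the triple $S_1^a,S_1^b,S_2^b$ gives $t_b=Q^{ab}$, contradicting
$(R_{12}^{ab})^2\le t_at_b$. The product of the three overlaps of a triple is
nonnegative, which fixes the sign. This proves Eq.~\eqref{eq:cut}.

Let $\alpha_a(t)=\mathbb P(t_a\le t)$ and $x_a=n_a\alpha_a$. By
Eq.~\eqref{eq:cut}, $\alpha_a(t)=\alpha_b(t)$ for $t<Q^{ab}$, and
\[
Q^{ab}-\E R_{12}^{ab}=\int_0^{Q^{ab}}\alpha_a(t)\,dt\ .
\]
It remains to prove $x_a=x$. We already know this outside $[q_-,q_+)$.

View $Q$ as a tree whose points at height $t$ are the clusters at level $t$.
Run Brownian motion on this tree, so that
$\E W_t^aW_{t'}^b=\min(Q^{ab},t,t')$. Equation~\eqref{eq:cut} says that the
heights $t_a$ form a cut of the tree, and that $R_{12}$ is the covariance of
$(W^a_{t_a})_a$. By synchronization the possible cuts are totally ordered.

Approximate the law of $\tr R_{12}$ by a law on finitely many points of its
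support, and define $\alpha_a$ and $x_a$ for it in the same way. The
corresponding cuts divide the tree into layers. On each layer $\alpha_a(t)$
has one value $\zeta$. For the Ruelle cascade, the first term of
Eq.~\eqref{eq:A} is obtained from $\sum_a\ln2\cosh(h+\beta W_1^a)$ by
integrating out the layers, from the leaves to the root, with the operations
$\zeta^{-1}\ln\E e^{\zeta(\cdot)}$. For $\zeta=0$ this is the plain
expectation. For a bounded adapted drift $v$ we have \cite{BD}
\[
\frac1\zeta\ln\E e^{\zeta F(W)}\ge\E F\Big(W+\int v\,dt\Big)
-\frac1{2\zeta}\,\E\int|v|^2dt\ .
\]
On the branch containing $a$ choose $v=\beta x_a(t)M_t^a$, where $M^a$ is the
martingale of Eq.~\eqref{eq:SDE} driven by $W^a$. This drift vanishes when
$\zeta=0$. Its cost is $\beta^2x_a\theta/2$ per unit height for each of the
$n_a$ replicas on the branch.

For the cascade, the second term of Eq.~\eqref{eq:A} equals
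\[
\frac{\beta^2}4\sum_{a,b}\left[(Q^{ab})^2-\E(R_{12}^{ab})^2\right]
=\frac{\beta^2}2\sum_a\int_0^1t\,x_a(t)\,dt\ .
\]
We combine the two terms and remove the approximation by continuity. The
result is
\begin{equation}\label{eq:lower}
\mathcal A\ge\sum_a\Big[\E\ln2\cosh(X_1+Y_a)
-\frac{\beta^2}2\int_0^1x_a\,(\theta+t)\,dt\Big],\qquad
Y_a=\beta^2\int_0^1(x_a-x)M_t\,dt\ .
\end{equation}
Since $M_1=\tanh X_1$, we have
$\E Y_a\tanh X_1=\beta^2\int_0^1(x_a-x)\theta\,dt$. By Eqs.~\eqref{eq:Parisi}
and~\eqref{eq:Ito}, the $a$th bracket in Eq.~\eqref{eq:lower} therefore equals
\[
P+\frac{\beta^2}2\int_0^1(x_a-x)(\theta-t)\,dt
+\E\big[\ln\cosh(X_1+Y_a)-\ln\cosh X_1-Y_a\tanh X_1\big]\ .
\]
The integral vanishes, because $\theta=t$ on the support and $x_a=x$ off it.
Strict convexity of $\ln\cosh$ and $\mathcal A\le\nu P$ force $Y_a=0$. The
variance of $Y_a$ is
\[
\beta^4\int_0^1\Big(\int_t^1(x_a-x)\,dt'\Big)^2\gamma(t)\,dt\ ,
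\]
and $\gamma>0$. Hence $x_a=x$ almost everywhere, and everywhere on $[0,1)$ by
right continuity.\eop

Properties (b)--(d) of Lemma~\ref{le:array} pass to limits in law. The two
lemmas thus yield the following statement. For regular pairs with
$\epsilon_k>0$, $\|U_k\|_{C^1}+\epsilon_k\to0$, and $Q_k\to Q$, we have
\begin{equation}\label{eq:deriv}
Q\in\cU_\nu\ ,\qquad
\frac{\partial_\epsilon f(U_k,\epsilon_k)}{\epsilon_k}\longrightarrow
\tr[\Gamma\chi(Q)]\ .
\end{equation}

\subsection{Proof of the response theorem}\label{sec:proof}

We first show that every $Q^*\in\cU_\nu$ can be reached at no cost:
\begin{equation}\label{eq:free}
f(U,0)=\nu P\quad\text{if $U\le0$ and $U=0$ near $Q^*$}\ .
\end{equation}
By reversal symmetry we may assume that $Q^*$ has nonnegative entries. Since
$q_-<q_+$, we may also move $Q^*$ slightly so that its tree is binary with
distinct branching levels. Apply the two lemmas to a single replica with
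$U=0$ and $\epsilon=0$; this pair is regular by Eq.~\eqref{eq:crude}. We get a
nonnegative ultrametric array that satisfies Eq.~\eqref{eq:GG} and has overlap
distribution $x$.

Surround the branching levels of $Q^*$ by disjoint small intervals. Suppose
that the first $n$ samples match $Q^*$ within these intervals with positive
probability. Leaf $n+1$ branches off from some leaf $a\le n$ at a new level.
By Eq.~\eqref{eq:GG}, the conditional probability that $R_{a,n+1}$ falls in
the corresponding interval is at least its Parisi measure divided by $n$. This
is positive by (P1). Ultrametricity then fixes the other overlaps of sample
$n+1$ correctly.

By induction, $\nu$ samples lie near $Q^*$ with positive probability. Along
the subsequence of Lemma~\ref{le:array}, this event thus has Gibbs weight
bounded below with probability bounded below. The perturbation is negligible
for free energies, so concentration gives Eq.~\eqref{eq:free}.

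Next we compute the response near $Q^*$. Choose a smooth function
$0\le\varphi\le1$ that vanishes within distance $\varrho$ of $Q^*$ and equals
one beyond distance $2\varrho$. A convex function is differentiable almost
everywhere. By Fubini's theorem there is a $\Lambda$ with
$|\Lambda|\le\epsilon^3$ such that, for $U=-\epsilon\varphi+\Lambda\cdot R$,
the pair $(U,\epsilon')$ is regular for almost all
$\epsilon'\in(0,\epsilon)$. At such a point the overlap matrix concentrates at
some $Q$. Equations~\eqref{eq:crude} and~\eqref{eq:free} give
\[
\nu P-L\epsilon^3\le f(U,\epsilon')\le U(Q)+f(0,\epsilon')
\le-\epsilon\varphi(Q)+\nu P+L\epsilon^2\ .
\]
For small $\epsilon$, therefore, $Q$ is within $2\varrho$ of $Q^*$. By
Eq.~\eqref{eq:deriv} and compactness,
\[
\partial_{\epsilon'}f(U,\epsilon')
=\epsilon'\big\{\tr[\Gamma\chi(Q^*)]+O(\varrho)+o(1)\big\}\ ,
\]
uniformly over the regular $\epsilon'<\epsilon$ as $\epsilon\to0$. Integration
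yields
\begin{equation}\label{eq:local}
f(-\epsilon\varphi,\epsilon)=\nu P+\frac{\epsilon^2}2
\big\{\tr[\Gamma\chi(Q^*)]+O(\varrho)+o(1)\big\}\ .
\end{equation}

Let $V_*$ be the minimum of $V$ within distance $2\varrho$ of $Q^*$. For small
$\epsilon$ we have $\epsilon^2V\ge-\epsilon\varphi+\epsilon^2V_*$ everywhere.
Equation~\eqref{eq:local} with $\varrho\to0$ gives the lower bound in
Eq.~\eqref{eq:main}.

For the upper bound cover $\cU_\nu$ by finitely many open balls of radius
$\varrho$ centered in $\cU_\nu$. By Proposition~\ref{pr:UM} and
Eq.~\eqref{eq:crude}, the configurations outside the balls do not contribute
for small $\epsilon$. The free energy of one ball is at most
$f(-\epsilon\varphi,\epsilon)$ plus $\epsilon^2$ times the supremum of $V$ on
that ball. Letting $\epsilon\to0$ and then $\varrho\to0$ proves (i).

To prove (ii), choose a continuous $V_1\ge0$ that equals a constant $c>0$
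outside $O$ and satisfies $\max(\Omega+V_1)=\max\Omega$ on $\cU_\nu$. By
Markov's inequality, the exponential growth rate of the Gibbs probability of
$R\notin O$ is almost surely at most
\[
-c\epsilon^2+f\big(\epsilon^2(V+V_1),\epsilon\big)-f(\epsilon^2V,\epsilon)
=-c\epsilon^2+o(\epsilon^2)\ .
\]

The first part of Eq.~\eqref{eq:response} follows from (ii). For the second,
replace $\eta_i^a$ by $\eta_i^a+w\eta_i^b$ in replica $a$. The finite-volume
free energy, minus $\nu P$ and divided by $\epsilon^2$, is convex in $w$. Its
derivative at $w=0$ is $(\epsilon N)^{-1}\sum_i\langle S_i^a\rangle\eta_i^b$.
By (i), its iterated limit is the maximum of $\Omega$ with the modified
covariance. Since the maximizer at $w=0$ is unique, this limit is
differentiable there, with derivative $(\chi(Q)\Gamma)^{ab}$. Enclosing the
derivative between difference quotients proves Eq.~\eqref{eq:response}.

The same argument applies to the free energy averaged over $\eta$ only. For
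Gaussian fields, integration by parts identifies its derivative as
$(\E_\eta\chi_N\,\Gamma)^{ab}$. Multiplication by $\Gamma^{-1}$ completes the
proof of Theorem~\ref{th:main}.

\section{Summary and conclusions}\label{sec:Summary}

We determined how finitely many replicas of one SK sample respond to
infinitesimal fields and interactions in the spin-glass phase. Their overlaps
maximize the functional~\eqref{eq:chi} over ultrametric matrices. For each
$\xi\in(0,1]$ the number $q(\xi)$ is a self-averaging quasi-average of two
replicas, and $\xi$ is the ratio of their coupling to the square of the field.

This establishes, for integer numbers of replicas, a precise form of the
proposal of Ref.~\cite{Janis}. The overlap susceptibilities of a fixed sample
are hierarchical, and they contain the Parisi order parameter. For two
replicas at overlap $r\in(q_-,q_+)$, Eq.~\eqref{eq:chi} gives
$x(r)=2\,d\chi^{12}/dr$ at every point of continuity of $x$. The proposal
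needs one amendment: generic pair couplings give intermediate overlaps only
in combination with fields. We make no claim about the hierarchical TAP
functional of that paper at noninteger multiplicities.

Our results concern Gaussian couplings $J_{ij}$, positive temperature, and a
fixed number of replicas, and they rest on the support theorem (P1). We give
no rate of convergence in $N$ or $\epsilon$. The quasi-average of
Corollary~\ref{co:two} involves only bulk free energies and can be formulated
for short-range spin glasses as well. Its behavior there is not addressed by
our proof.

\appendix

\section{Stability outside the support}\label{app:gamma}

We prove Lemma~\ref{le:gamma}. For $0<t<q_-$ we have $x=0$, and $X_t$ is a
nondegenerate Gaussian variable. Equation~\eqref{eq:Ito} gives $\gamma'>0$.
Hence $\gamma<1$ on $[0,q_-)$.

For $t\ge q_+$ we have $M_t=\tanh X_t$ and $C_t=\sech^2X_t$. We first show
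that $h\le v:=\beta^2q_+$, following Proposition~5.3 of Ref.~\cite{LopAT}. The
function $F(t,y)=\E\tanh^2(y+\beta W_{q_+-t})$ is even and increases with
$|y|$. Thus $F_y\Phi_y\ge0$, and It\^o's formula gives
$q_+=\E F(q_+,X_{q_+})\ge F(0,h)$. If $h>v$, then $q_+\ge\E\tanh^2Y$, where
$Y$ is Gaussian with mean and variance $v$. The density of $Y$ times
$1-\tanh y$ is even, so $\E Y\tanh Y=v$. The Cauchy-Schwarz inequality gives
$q_+\ge v/(1+v)$, that is, $\beta^2(1-q_+)\le1$. This contradicts
\[
1=\beta^2\E C_{q_+}^2<\beta^2\E C_{q_+}=\beta^2(1-q_+)\ .
\]

By Girsanov's theorem and Eq.~\eqref{eq:Parisi}, the density $p_t$ of $|X_t|$
for $t\ge q_+$ is proportional to
\[
\cosh y\,\cosh\Big(\frac{hy}{\beta^2t}\Big)e^{-y^2/2\beta^2t}\;
\E\Big[e^{-\int\Phi(t',h+\beta W_{t'})\,dx(t')}\,\Big|\,
|h+\beta W_t|=y\Big]\ .
\]
The conditional expectation is nonincreasing in $y$, as is also shown in
Sec.~4 of Ref.~\cite{Loph}. Indeed, for a step function $x$ each atom
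contributes a factor that decreases with $|h+\beta W_{t'}|$. Between atoms the
reflected heat kernel, which is totally positive of order two, preserves
monotonicity of a ratio of densities. The general case follows by
approximation.

Since $h\le\beta^2t$, the function $p_t/\cosh^2y$ strictly decreases.
Equation~\eqref{eq:Ito} now gives
\[
\gamma'(t)=\beta^4\,\E(4C_t^2-6C_t^3)
=\beta^4\int_0^\infty\frac{p_t(y)}{\cosh^2y}\,(\sech^2y)''\,dy<0\ ,
\]
because $(\sech^2y)''$ has zero integral and changes sign once, from negative
to positive. Finally, $\theta\le1$ forces $\gamma\to0$, and
$1-\theta=\E C_t\le\sqrt\gamma/\beta$.

\section{Free-energy cost of non-ultrametric overlaps}\label{app:UM}

We prove Proposition~\ref{pr:UM}. One replica is treated as a probe of the
others, as in the potential of Franz and Parisi \cite{FP}. We bound its free
energy by Guerra's interpolation and choose the interpolation parameters by a
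fixed-point argument.

\subsection{Reduction to two and three replicas}

Call a matrix $Q$ costless if, for every $\varrho>0$, the mean free energy of
uncoupled replicas restricted to $|R-Q|\le\varrho$ has upper limit $\nu P$. By
compactness and concentration it suffices to show that costless matrices
belong to $\cU_\nu$.

Principal submatrices of a costless matrix are costless. Membership in
$\cU_\nu$ can be checked on pairs and triples. To see this for $h=0$, note
that the triples make $|Q|$ ultrametric and $Q^{ab}Q^{bc}Q^{ca}\ge0$. In each
class of the relation $Q^{ab}\ne0$ choose an element $o$ and put
$e_a=\operatorname{sgn}Q^{oa}$. Then $e_ae_bQ^{ab}\ge0$.

We therefore fix a costless matrix for $p\in\{1,2\}$ reference replicas
$S^1,\dots,S^p$ and one probe $S^0$. Let $u_a$ be the overlap of $S^0$ with
$S^a$. For $p=2$ let $r$ be the overlap of $S^1$ and $S^2$. The case $p=1$,
with a reversal if necessary, allows us to assume $r\in[q_-,q_+]$. For $p=1$
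put $r=q_-$.

\subsection{Interpolation bound}

Let $W^1,\dots,W^p$ be Brownian motions that coincide up to time $r$ and have
independent increments afterwards. Let $X^a,M^a,C^a$ be the processes
\eqref{eq:SDE} that they drive. Put $n(t)=p$ for $t<r$, $n(t)=1$ for $t\ge r$,
and $\alpha=x/n$. Fix $T\ge1$ and step functions $\kappa_a$ on $[0,T]$ that
coincide before $r$. Define
\[
Z_t=\sum_a\int_0^t\frac{\kappa_a}n\,dW^a\ ,\qquad
K_a(t)=\E Z_tW_t^a=\int_0^t\kappa_a\ ,\qquad
s(t)=\E Z_t^2=\sum_a\int_0^t\frac{\kappa_a^2}n\ .
\]
We require $s_*=s(T)\le1$. Given the paths, let $\sigma^a=\pm1$ be independent
with means $M_T^a$. Put $\ell=\beta^2(u-K(T))$ and
\begin{align}
Y&=h+\beta Z_T+\beta^2\sum_a\int_0^T\alpha\kappa_aM_t^a\,dt
+\ell\cdot\sigma\ ,\nonumber\\
B(\kappa)&=\E\Phi(s_*,Y)-\frac{\beta^2}2\int_{s_*}^1tx\,dt
-\beta^2\sum_a\int_0^T\alpha\kappa_aK_a\,dt-\ell\cdot u
+\frac{\beta^2}2|u-K(T)|^2\ .\label{eq:B}
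\end{align}

\begin{lemma}\label{le:B}
For a costless matrix, $B(\kappa)\ge P$ for every such $\kappa$.
\end{lemma}

\prf For reference replicas $\mathbf S$, let $\Sigma(\mathbf S)$ be the set of
probes for which all overlaps are within $\varrho$ of the given matrix. Let
$\Sigma$ be the set of $\mathbf S$ for which $\Sigma(\mathbf S)$ is nonempty.
For $0<\lambda<1$ define
\[
F_\lambda=\frac1N\,\E\ln\sum_{\mathbf S\in\Sigma}e^{\sum_{a\ge1}H_N(S^a)}
\Big(\sum_{S^0\in\Sigma(\mathbf S)}e^{H_N(S^0)}\Big)^\lambda\ .
\]
The inner sum is at most the full partition sum. Since the matrix is costless,
\begin{equation}\label{eq:Flow}
\limsup_{N\to\infty}F_\lambda\ge(p+\lambda)P\ .
\end{equation}

To bound $F_\lambda$ from above we replace $x$ by a step function; the final
bound is continuous in $x$ by (P2). Let $\pi(t)$ be the covariance matrix of
$(Z_t,W_t^1,\dots,W_t^p)$. After time $T$ continue this path by increasing
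only its entry $\pi^{00}$ from $s_*$ to $1$. Call the endpoint $\bar\pi$.

Take a Ruelle cascade with three groups of levels. The first carries the
increments of $N$ independent copies of $(Z,W)$, with parameters
$\lambda\alpha(t)$. The second is a single level with parameter $\lambda$,
whose vertices carry independent uniform elements $\mathbf S\in\Sigma$. The
third carries the remaining increments of the probe field, with parameters
$\max(x(\pi^{00}),\lambda)$. The parameters are nondecreasing. Ties and the
values $0$ and $1$ are reached by continuity.

We use two standard properties of cascades \cite{Book}. The mean logarithm of
a cascade average is computed by applying $\zeta^{-1}\ln\E e^{\zeta(\cdot)}$
level by level. Under the averaged tilted measure, two leaves have different
ancestors at a level with parameter $\zeta$ with probability $\zeta$.

Each leaf now has a weight $v$, reference replicas $\mathbf S$, and Gaussian
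fields $G_i^a$, $0\le a\le p$. Put $c_0=1$, $c_a=1/\lambda$ for $a\ge1$, and
\[
\phi(z)=\frac{\ln|\Sigma|}N+\frac\lambda N\,\E\ln\sum_{\text{leaves}}v
\sum_{S^0\in\Sigma(\mathbf S)}\exp\sum_{a=0}^pc_a\Big[\sqrt z\,H_N^J(S^a)
+\sum_i\big(h+\beta\sqrt{1-z}\,G_i^a\big)S_i^a\Big]\ .
\]
Then $\phi(1)=F_\lambda$. Write $\|A\|^2=\sum_{a,b}c_ac_b(A^{ab})^2$, and let
$\pi_{12}$ be the covariance of the fields at two sampled leaves. Gaussian
integration by parts gives
\[
\phi'(z)=\frac{\lambda\beta^2}4\,\E\big\langle\|R_{11}-\bar\pi\|^2
-\|R_{12}-\pi_{12}\|^2\big\rangle
-\frac{\lambda\beta^2}4\,\E\big\langle\|\bar\pi\|^2-\|\pi_{12}\|^2
\big\rangle\ .
\]
With probability $1-\lambda$ the two leaves share the vertex carrying
$\mathbf S$. In that case all entries of $R_{12}-\pi_{12}$ other than the
entry $00$ agree with those of $R_{11}-\bar\pi$ up to $2\varrho$. The entry
$00$ of $R_{11}-\bar\pi$ is zero. The second average is computed from the
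cascade parameters. Dropping nonpositive terms we get
\begin{equation}\label{eq:phiprime}
\phi'\le\frac{p\beta^2}4(T-1)^2-\frac{p\beta^2}2\int_0^Ttx\,dt
+\lambda\beta^2\Big[\frac{|u-K(T)|^2}2-\sum_a\int_0^T\alpha\kappa_aK_a\,dt
-\frac12\int_{s_*}^1tx\,dt\Big]+O(\varrho)\ .
\end{equation}

At $z=0$ insert the factor $\exp\sum_a\ell_a(S^a\cdot S^0-Nu_a)$ in the sum
over probes, at a cost $O(\varrho)$. Drop all constraints in the recursion.
The sites decouple. The third group of levels produces a function at most
$\Phi(s_*,\cdot)+\beta^2\lambda/2$, since its parameters exceed $x$ by at most
$\lambda$. It remains to apply the recursion with parameters $\alpha$ to
\[
\ln\sum_\sigma\exp\Big[\sum_a\sigma^a(h+\beta W_T^a)
+\lambda\Phi(s_*,h+\beta Z_T+\ell\cdot\sigma)\Big]\ .
\]
For $\lambda=0$ the result is $p[\Phi(0,h)+\beta^2(T-1)/2]$. By Girsanov's
theorem, the exponential weights of that recursion give $W^a$ the drift
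$\beta xM^a$, and so turn the argument of $\Phi$ into $Y$. Since $\alpha\le1$,
Jensen's inequality at each level bounds the change caused by $\lambda>0$ by
$\ln\E e^{\lambda\Phi(s_*,Y)}$.

We add Eq.~\eqref{eq:phiprime} and use $2(T-1)+(T-1)^2=T^2-1$. This gives
\[
F_\lambda\le pP+\lambda B(\kappa)+O(\lambda^2)+O(\varrho)\ ,
\]
where the constant in $O(\lambda^2)$ does not depend on $N$ or $\varrho$.
Compare with Eq.~\eqref{eq:Flow}, let $\varrho\to0$, and then let
$\lambda\to0$.\eop

\subsection{Self-consistent choice of the parameters}

We compare $B$ with $P$ by the stochastic-control method of Ref.~\cite{AC}, in
a martingale form close to that of Ref.~\cite{Mourrat}. Let
$m=\Phi_y(s_*,Y)$, and let $m_t$ be its conditional expectation given the
Brownian paths up to time $t$. Integrals with respect to $ds$ below mean
$ds(t)$. Put
\[
\hat X_t=h+\beta Z_t+\beta^2\int_0^tx(s)\,m_{t'}\,ds\ ,\qquad
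\hat M_t=\Phi_y(s(t),\hat X_t)\ .
\]
It\^o's formula and $0<\Phi_{yy}\le1$ give, respectively,
\begin{align*}
\E\Phi(s_*,\hat X_T)&=\Phi(0,h)+\frac{\beta^2}2\int_0^Tx(s)\,
\E\big[m_t^2-(m_t-\hat M_t)^2\big]ds\ ,\\
\Phi(s_*,Y)&\le\Phi(s_*,\hat X_T)+m\,(Y-\hat X_T)-\tfrac12(m-\hat M_T)^2\ .
\end{align*}
Substitution in Eq.~\eqref{eq:B} yields
\begin{multline}\label{eq:BP}
B-P\le-D-\frac{\beta^2}2|u-K(T)|^2
-\frac{\beta^2}2\int_0^Tx(s)\big(\E m_t^2-s\big)ds\\
+\beta^2\sum_a\int_0^T\alpha\kappa_a\big(\E\,mM_t^a-K_a\big)dt
+\ell\cdot\big(\E\,m\sigma-K(T)\big)\ ,
\end{multline}
where
\[
D=\frac12\E(m-\hat M_T)^2
+\frac{\beta^2}2\int_0^Tx(s)\,\E(m_t-\hat M_t)^2ds\ .
\]
We now choose $\kappa$ so that $\E m_t^2\ge s(t)$ and the second line of
Eq.~\eqref{eq:BP} is small.

For $0<\delta<1$ put $t_0=0$ and $t_{j+1}=\max(\theta(t_j),t_j+\delta)$. Let
$T$ be the first grid point beyond $1/\delta$. Write $I_j=[t_j,t_{j+1})$. By
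Lemma~\ref{le:gamma}, $\theta(t)-t$ is nonincreasing, and is positive exactly
for $t<q_-$. There is thus an index $j_0$ with $t_{j_0}\le q_-$ such that
$t_{j+1}=\theta(t_j)$ for $j<j_0$, and $|I_j|=\delta$ for $j\ge j_0$. The
initial part of this grid is modeled on Bolthausen's iteration
\cite{Bolthausen}.

Define $\Delta_0^a=M_0$ and $\Delta_j^a=M_{t_j}^a-M_{t_{j-1}}^a$. The
construction and $\gamma\le1$ ensure $\E(\Delta_j^a)^2\le|I_j|$. Consider the
equations
\begin{equation}\label{eq:fix}
\kappa_a=\frac{\E\,m\Delta_j^a}{|I_j|}\quad\text{on }I_j\ ,
\end{equation}
except that we set $\kappa=0$ on the cell containing $r$ and on the next cell.
The increments that are used coincide for the two reference replicas before
$r$, and are otherwise mutually orthogonal. By Bessel's inequality, the
function $s$ computed from the right-hand side of Eq.~\eqref{eq:fix} satisfies
$s(t_{j+1})\le\E m_{t_j}^2\le1$. The right-hand side thus maps the compact
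convex set of step functions on the grid that coincide before $r$ and have
$s_*\le1$ continuously into itself. Brouwer's theorem provides a solution. For
it, $s(t)\le\E m_t^2$ at all times.

The solution also satisfies $\int_0^T|\kappa_a|\le1$, because every sum
$\sum_j\pm\Delta_j^a$ has $L^2$ norm at most one. Summing Eq.~\eqref{eq:fix}
gives $|K_a(t)-\E\,mM_t^a|\le4\sqrt\delta$ for $t\ge t_{j_0}$, while
$\alpha=0$ before $t_{j_0}$. Moreover
$|\E\,m(\sigma^a-M_T^a)|\le\sqrt{1-\theta(T)}$. The second line of
Eq.~\eqref{eq:BP} therefore vanishes as $\delta\to0$. Lemma~\ref{le:B} now
implies
\begin{equation}\label{eq:small}
D\to0\ ,\qquad K(T)\to u\qquad(\delta\to0)\ .
\end{equation}

Let $\tilde X$ solve
$d\tilde X=\beta^2x(s)\Phi_y(s,\tilde X)\,ds+\beta\,dZ$ with $\tilde X_0=h$.
This is the process \eqref{eq:SDE} run with the clock $s(t)$. Denote its
magnetization and susceptibility by $\tilde M$ and $\tilde C$. Gronwall's
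inequality gives
$|\hat X_T-\tilde X_T|\le L\int_0^Tx(s)|m_t-\hat M_t|\,ds$. Hence
$\|m-\tilde M_T\|_2\le L\sqrt D$.

\subsection{The probe follows one branch}

Put $\omega_a(t)=\beta^2\E\tilde C_tC_t^a$. Since
$\beta^2\E\tilde C_t^2=\gamma(s(t))\le1$, we have
\begin{equation}\label{eq:omega}
0\le\omega_a\le\sqrt{\gamma(t)}\ ,\qquad
\omega_a\le1-\frac{\beta^2}2\E(\tilde C_t-C_t^a)^2\ ,\qquad
\E\,\tilde M_T\Delta_{j+1}^a=\int_{I_j}\kappa_a\omega_a\,dt\ .
\end{equation}
We draw three consequences.

\emph{(1) A probe that has separated acquires no further overlap.} Suppose
that $\omega_a\le1-c$ on $[t,T]$, where $t\ge q_-$ and $0<c\le1$. Let
$k_j=\int_{I_j}|\kappa_a|$. For cells $I_j\subset[t,T]$,
Eqs.~\eqref{eq:fix} and~\eqref{eq:omega} give
\[
k_{j+1}\le(1-c)k_j+|\E(m-\tilde M_T)\Delta_{j+1}^a|\ .
\]
The last terms sum to at most $\|m-\tilde M_T\|_2$. Also $k_j\le\sqrt\delta$
for $j\ge j_0$. Summation gives
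\begin{equation}\label{eq:stop}
\int_t^T|\kappa_a|\le\frac{2\sqrt\delta+L\sqrt D}{c}\ .
\end{equation}

\emph{(2) Different fields imply separation.} Let
$d_a^\pm(t)=\E(Z_t\mp W_t^a)^2$. For every $d>0$ there is a $c>0$, independent
of $\delta$, such that $\omega_a(t)\le1-c$ whenever $t\le1$ and both
$d_a^\pm(t)\ge d$.

Indeed, the drifts are bounded, so (P2) gives the deterministic bounds
\[
\big|\ln C_t^a+2\beta|W_t^a|\big|\le L\ ,\qquad
\big|\ln\tilde C_t+2\beta|Z_t|\big|\le L\ .
\]
Thus $|\tilde C_t-C_t^a|\ge F(Z_t,W_t^a)$ for a fixed bounded continuous
$F\ge0$ that is positive when $\big||z|-|w|\big|>L/\beta$. The support of a
centered Gaussian pair is a linear subspace. It meets this region unless
$Z_t=\pm W_t^a$. Hence $\E F^2$ is a positive continuous function on the
compact set of covariance matrices under consideration. The claim follows from
Eq.~\eqref{eq:omega}.

\emph{(3) If $h>0$, then $d_a^+(t)\to0$ for $t<q_-$.} For fixed $j$ and small
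$\delta$, the point $t_j$ is the $j$th iterate of $\theta$ at zero. These
iterates increase strictly to $q_-$. On $I_0$ we have
$\kappa_a=\E m/M_0\to1$, since $\E\tilde M_T=M_0>0$. Suppose that
$\kappa_a\to1$ on $I_0,\dots,I_j$. Then $\tilde X\to X^a$ and
$\omega_a\to\gamma$ on these cells. By Eq.~\eqref{eq:omega},
$\E\,m\Delta_{j+1}^a\to\theta(t_{j+1})-\theta(t_j)=|I_{j+1}|$. Thus
$\kappa_a\to1$ on $I_{j+1}$, and the claim follows by induction.

We can now finish the proof. The functions $d_a^\pm$ are nondecreasing and
uniformly bounded on $[0,1]$. Take a subsequence $\delta\to0$ along which they
converge pointwise. Let $\tau_a$ be the supremum of the times $t\le q_+$ at
which one of the two limits vanishes. By monotonicity there is a sign $e_a$
such that $Z_t-e_aW_t^a\to0$ in $L^2$ for all $t<\tau_a$. By (3),
$\tau_a\ge q_-$, and $e_a=1$ if $h>0$.

Fix $t>\tau_a$. By (2), Eq.~\eqref{eq:omega}, and Lemma~\ref{le:gamma},
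$\omega_a$ stays below some $1-c$ on $[t,T]$ for small $\delta$.
Equation~\eqref{eq:stop} gives $K_a(T)-K_a(t)\to0$. Moreover
$|K_a(t)-K_a(t')|\le|t-t'|^{1/2}$, since $s_*\le1$. Together with
Eq.~\eqref{eq:small} this shows that
\[
K_a(t)\to e_a\min(t,\tau_a)\ ,\qquad u_a=e_a\tau_a\ .
\]

For $p=1$ this is the desired conclusion. For $p=2$ recall that $W^1=W^2$ up
to time $r$. If one of the $\tau_a$ is less than $r$, then $\tau_1=\tau_2$ and
$u_1=u_2$. They cannot both exceed $r$, because $W_t^1\ne\pm W_t^2$ for $t>r$.
In the remaining case $\min(\tau_1,\tau_2)=r$, and $K_1(r)=K_2(r)$ gives
$e_1r=e_2r$. In every case the matrix belongs to $\cU_3$. This proves
Proposition~\ref{pr:UM}.

\begin{thebibliography}{99}

\bibitem{Parisi} G. Parisi, J. Phys. A \textbf{13}, L115 (1980); Phys. Rev.
Lett. \textbf{50}, 1946 (1983).

\bibitem{Guerra} F. Guerra, Commun. Math. Phys. \textbf{233}, 1 (2003).

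\bibitem{Talagrand} M. Talagrand, Ann. Math. \textbf{163}, 221 (2006).

\bibitem{MPSTV} M. M\'ezard, G. Parisi, N. Sourlas, G. Toulouse, and M. A.
Virasoro, Phys. Rev. Lett. \textbf{52}, 1156 (1984).

\bibitem{Janis} V. Jani\v{s}, \emph{Incompleteness of the Thouless, Anderson,
and Palmer mean-field description of the spin-glass phase},
arXiv:cond-mat/0512399.

\bibitem{TAP} D. J. Thouless, P. W. Anderson, and R. G. Palmer, Philos. Mag.
\textbf{35}, 593 (1977).

\bibitem{Blandin} A. Blandin, J. Phys. Colloq. \textbf{39}, C6-1499 (1978);
G. Parisi and M. A. Virasoro, J. Phys. (France) \textbf{50}, 3317 (1989).

\bibitem{FPV1} S. Franz, G. Parisi, and M. A. Virasoro, J. Phys. I (France)
\textbf{2}, 1869 (1992).

\bibitem{FPV2} S. Franz, G. Parisi, and M. A. Virasoro, Europhys. Lett.
\textbf{22}, 405 (1993).

\bibitem{Chen} W.-K. Chen, Ann. Probab. \textbf{45}, 3929 (2017).

\bibitem{Chaos} I. Kondor, J. Phys. A \textbf{22}, L163 (1989); S. Franz and
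M. Ney-Nifle, J. Phys. A \textbf{28}, 2499 (1995).

\bibitem{FMPP} S. Franz, M. M\'ezard, G. Parisi, and L. Peliti, J. Stat.
Phys. \textbf{97}, 459 (1999).

\bibitem{Book} D. Panchenko, \emph{The Sherrington-Kirkpatrick Model}
(Springer, New York, 2013).

\bibitem{Vector} D. Panchenko, \emph{Free energy in the mixed $p$-spin models
with vector spins}, Ann. Probab. \textbf{46}, 865 (2018); \emph{Free energy
in the Potts spin glass}, Ann. Probab. \textbf{46}, 829 (2018).

\bibitem{CPS} W.-K. Chen, D. Panchenko, and E. Subag, \emph{The generalized
TAP free energy}, arXiv:1812.05066.

\bibitem{AL} P. M. Aronow and P. Lopatto, \emph{Overlap structure of mixed
even $p$-spin models}, arXiv:2609.17442.

\bibitem{PT} D. Panchenko and M. Talagrand, Ann. Probab. \textbf{35}, 2321
(2007).

\bibitem{AC} A. Auffinger and W.-K. Chen, Commun. Math. Phys. \textbf{335},
1429 (2015); Probab. Theory Relat. Fields \textbf{161}, 817 (2015).

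\bibitem{Toninelli} F. L. Toninelli, Europhys. Lett. \textbf{60}, 764 (2002).

\bibitem{LopAT} P. Lopatto, \emph{Replica symmetry up to the de
Almeida-Thouless line in the Sherrington-Kirkpatrick model},
arXiv:2604.11921.

\bibitem{Lop0} P. Lopatto, \emph{Full replica symmetry breaking in the
Sherrington-Kirkpatrick model}, arXiv:2607.11756.

\bibitem{Loph} P. Lopatto, \emph{Parisi measure of the
Sherrington-Kirkpatrick model with external field}, arXiv:2610.00127.

\bibitem{JT} A. Jagannath and I. Tobasco, Probab. Theory Relat. Fields
\textbf{167}, 615 (2017).

\bibitem{GT} F. Guerra and F. L. Toninelli, Markov Process. Relat. Fields
\textbf{9}, 195 (2003).

\bibitem{ASS} M. Aizenman, R. Sims, and S. L. Starr, Phys. Rev. B
\textbf{68}, 214403 (2003).

\bibitem{BD} M. Bou\'e and P. Dupuis, Ann. Probab. \textbf{26}, 1641 (1998).

\bibitem{FP} S. Franz and G. Parisi, J. Phys. I (France) \textbf{5}, 1401
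(1995).

\bibitem{Mourrat} J.-C. Mourrat, \emph{Un-inverting the Parisi formula},
arXiv:2308.10715.

\bibitem{Bolthausen} E. Bolthausen, Commun. Math. Phys. \textbf{325}, 333
(2014).

\end{thebibliography}

\end{document}
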